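# A log log d Gap Between One-Sample and Two-Sample Quantum Universal Hypothesis Testing with Adaptive Independent Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Grootveld, Yang, Chen, Gandikota and Pollack constructed universal tests for $d$-dimensional quantum states whose type II error exponents are multiples of the squared trace distance. Their two-sample exponents are one quarter of their one-sample exponents. We show that no constant factor relates the optimal guarantees when copies are measured one at a time. If the nominal state $\rho$ is known, the best multiple is $\Theta\big((\operatorname{Tr}\sqrt\rho)^{-2}\big)$. If $\rho$ is available only through a second sample, every adaptive test loses a factor $\Omega(\log\log d)$ against this benchmark at some pair of states. A test with two rounds of measurements loses only $O(\log\log d)$ at every pair. Without adaptivity the optimal loss is $\Theta(d)$. All exponents are taken at fixed dimension and fixed type I error level, as the number of copies grows.

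## 1 Introduction

Universal hypothesis testing began with Hoeffding [1], who showed that a finite distribution can be tested against an unspecified alternative with no loss in the type II error exponent. Grootveld et al. [2] formulated quantum universal hypothesis testing (QUHT) and built tests from state tomography. With independent (single-copy) measurements, they obtained the exponent $\|\rho-\sigma\|_1^2/(86d^3)$ when the nominal state $\rho$ is known. When $\rho$ must also be learned from copies, they obtained $\|\rho-\sigma\|_1^2/(344d^3)$. The same factor of four separates their qubit bounds and their bounds for entangled measurements. This suggests that a second sample can replace a description of $\rho$ at constant cost. We determine the actual cost.

Subsequent work on optimal QUHT exponents has concentrated on entangled measurements. Building on [3, 4], Ferrezuelo-Oteo, Vazquez-Vilar and Koch [5] identified the reverse sandwiched relative entropy as the best unitarily invariant one-sample exponent. The classical two-sample exponent is treated in [6]. For independent measurements, Chen, Li and O'Donnell [7] and Chen, Huang, Li and Liu [8] bounded the number of copies needed to certify a given state with constant error probability. Their bounds carry logarithmic factors and involve $(\operatorname{Tr}\sqrt\rho)^2$ for a truncation of $\rho$. Related copy-complexity results include Fisher-information formulas for estimating observables [9] and a study of adaptivity in fidelity testing [10]. To our knowledge, no earlier work determines how the error exponent of independent measurements depends on the nominal state, or what it costs not to know that state.

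We first show that the optimal one-sample constant is of order $(\operatorname{Tr}\sqrt\rho)^{-2}$ for every $\rho$. Our main result is that a single two-sample test can match this benchmark at all states up to a factor $O(\log\log d)$, and that no test does better. We borrow random off-diagonal perturbations and the grouping of eigenvalues by scale from [7]. Two-stage measurement, and the idea of bounding information by summing over rank-one effects, appear in Gill and Massar [11]. The new ingredients are a null state with $\log\log d$ families of alternatives that compete for the same measurements, and a measurement showing that the competition can be no worse.

## 2 Problem Setup

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\mathcal D(\mathcal H)$ be the set of density operators. For $A\ge0$ write $S(A)=\operatorname{Tr}\sqrt A$. The **effective rank** of a state is
$$r(\rho)=S(\rho)^2,\qquad 1\le r(\rho)\le\operatorname{rank}\rho .$$
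For a POVM $M$, we write $M(\rho)$ for the outcome distribution. The **Hellinger distance** is given by $H(P,Q)^2=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2$. The type I error level $\alpha\in(0,1)$ is fixed throughout.

### 2.1 Independent Measurements

A decision rule with independent measurements measures each copy once, with a finite-outcome POVM. The POVM, and the choice of the next copy, may depend on a random seed and on all earlier outcomes. The rule is **non-adaptive** if these choices depend only on the seed. A **test** is a sequence of such rules, one for each sample size $m$.

### 2.2 One-Sample Testing

The test knows $\rho$ and receives $\sigma^{\otimes m}$. When $\sigma=\rho$, it must accept with probability at least $1-\alpha$ for all large $m$. Let $\beta_m(\sigma)$ be its acceptance probability, and let
$$E(\sigma)=\liminf_{m\to\infty}-\tfrac1m\ln\beta_m(\sigma).$$
We define $c(\rho)$ as the supremum of those $c$ for which some test satisfies $E(\sigma)\ge c\|\rho-\sigma\|_1^2$ for all $\sigma$.

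### 2.3 Two-Sample Testing

The test receives $\rho^{\otimes m}\otimes\sigma^{\otimes m}$ and knows neither state. For each $\tau$, when $\rho=\sigma=\tau$, it must accept with probability at least $1-\alpha$ for all large $m$. Its exponent $E(\rho,\sigma)$ is defined as above, again dividing by $m$.

The **price of the second sample**, $\Lambda(d)$, is the infimum of those $\Lambda$ for which some two-sample test satisfies
$$E(\rho,\sigma)\ge\frac{c(\rho)}{\Lambda}\,\|\rho-\sigma\|_1^2\qquad\text{for all }\rho,\sigma\in\mathcal D(\mathcal H).$$
We write $\Lambda_{\rm na}(d)$ when the two-sample test must be non-adaptive. A tester who knows $\rho$ can simulate its copies, so $\Lambda(d)\ge1$.

## 3 Results

Table 1 collects the results. All proofs are in the appendix.

**Table 1.** Coefficient of $\|\rho-\sigma\|_1^2$ in the exponent, for independent measurements (1S: one-sample, 2S: two-sample).

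| Setting | Achieved in [2] | Achieved here | Converse |
|---|---|---|---|
| 1S | $1/(86d^3)$ | $1/(169\,r(\rho))$ | $5/r(\rho)$, for every $\rho$ |
| 2S, adaptive | $1/(344d^3)$ | $\Omega\big(1/(r(\rho)\log\log d)\big)$ | $O\big(1/(r(\rho)\log\log d)\big)$, at some pair |
| 2S, non-adaptive | $1/(344d^3)$ | $1/(36d)$ | $O_\alpha(1/d)$, at some pair with $r\le9$ |

### 3.1 One-Sample QUHT

The first theorem interpolates between pure nominal states, for which [2] gives a dimension-free exponent, and the maximally mixed state.

**Theorem 1 (One-Sample).** *For every $\rho\in\mathcal D(\mathcal H)$,*
$$\frac1{169\,r(\rho)}\le c(\rho)\le\frac5{r(\rho)}.$$
*The lower bound is attained by applying one fixed POVM, depending on $\rho$, to every copy.*

### 3.2 Adaptive Two-Sample QUHT

A natural two-sample strategy is to compute an estimate $\tau$ of $\rho$ from $o(m)$ copies and then use a measurement designed for $\tau$. However, a badly wrong estimate can have probability $e^{-o(m)}$, so it cannot be ignored in the exponent. We therefore need a guarantee for every $\tau$, expressed through the effective rank of the true states. Put
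$$\kappa_d=8+\log_{3/2}\lceil\log_2d\rceil .$$

**Lemma 1 (Separation at Every Estimate).** *There is an absolute constant $C$ with the following properties.*

*(i) For every state $\tau$ there is a POVM $M$ with at most $2d^2$ outcomes such that, for all states $\rho,\sigma$,*
$$H(M(\tau),M(\rho))^2+H(M(\tau),M(\sigma))^2\ge\frac{\|\rho-\sigma\|_1^2}{C\kappa_d\min\{r(\rho),r(\sigma)\}}.$$

*(ii) For every $\tau$ and $r_0\ge1$ there is a POVM with at most $2d^2$ outcomes for which the left side is at least $\|\rho-\sigma\|_1^2/(Cr_0)$ whenever $\min\{r(\rho),r(\sigma)\}\le r_0$.*

**Theorem 2 (Two-Sample Achievability).** *The following exponents are achieved by tests with two rounds of independent measurements, whose type I errors tend to zero uniformly over all null states.*

*(i) There is a test such that, for all $\rho,\sigma$,*
$$E(\rho,\sigma)\ge\frac{\|\rho-\sigma\|_1^2}{C\kappa_d\min\{r(\rho),r(\sigma)\}}.$$

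*(ii) For each $r_0\ge1$ there is a test, depending on $r_0$, with $E(\rho,\sigma)\ge\|\rho-\sigma\|_1^2/(Cr_0)$ whenever $\min\{r(\rho),r(\sigma)\}\le r_0$.*

By part (ii), knowing the single number $r(\rho)$ reduces the loss to a constant. Without that knowledge, the factor $\kappa_d$ is necessary however many rounds are used.

**Theorem 3 (Two-Sample Converse).** *Let $L\ge2$ be an integer and let $d\ge2^{(4L+5)2^L}$. For every two-sample test with adaptive independent measurements, there are states $\rho\ne\sigma$ with the same spectrum such that*
$$E(\rho,\sigma)\le\frac{160}{L}\cdot\frac{\|\rho-\sigma\|_1^2}{r(\rho)}.$$

The largest admissible $L$ is $(1-o(1))\log_2\log_2d$. At the resulting pair, the test of Theorem 1, given either state, beats the two-sample exponent by a factor $\Omega(\log\log d)$.

The hard null state has flat blocks $0,1,\dots,L$ with masses $p_0,\dots,p_L$. The $l$-th family of alternatives hides the difference between $\rho$ and $\sigma$ in a coherence between blocks $l$ and $0$. Any measurement must divide its sensitivity on block $0$ among these $L$ families.

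In the $l$-th family, the blocks after $l$ are replaced by a random low-rank imitation. This lowers the effective rank, and so raises the benchmark, while being hard to detect one copy at a time. The imitation works when $p_{l+1}^2\ll p_0p_l$. Thus $\ln(p_l/p_0)$ must halve at each step, which leaves room for about $\log\log d$ steps.

### 3.3 Non-Adaptive Two-Sample QUHT

The independent measurements in [2] are non-adaptive. The next theorem limits every test of that kind. Its first part is a direct consequence of known properties of 4-designs [12, 13].

**Theorem 4 (Non-Adaptive Two-Sample).** *Some non-adaptive test has $E(\rho,\sigma)\ge\|\rho-\sigma\|_1^2/(36d)$ for all $\rho,\sigma$. For every non-adaptive test there are $\rho\neq\sigma$ with $r(\rho),r(\sigma)\le9$ and*
$$E(\rho,\sigma)\le\frac{9}{(1-\alpha)d}\,\|\rho-\sigma\|_1^2 .$$

Theorem 1 lets us replace $1/r(\rho)$ by $c(\rho)$ in Theorems 2–4, at the cost of absolute constants.

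**Corollary 1 (Price of the Second Sample).** *For fixed $\alpha$, as $d\to\infty$,*
$$\Lambda(d)=\Theta(\log\log d),\qquad\Lambda_{\rm na}(d)=\Theta(d).$$

## 4 Discussion

The analogous price is bounded when entangled measurements are allowed. To see this, let $\sigma$ be the equal mixture of $\rho$ and an eigenstate for its smallest eigenvalue. Then $D(\rho\|\sigma)\le\ln2$ and $\|\rho-\sigma\|_1\ge1/2$. By the converse to Stein's lemma [14], no one-sample constant exceeds $4\ln2$. On the other hand, [2, Theorem 7] gives a dimension-free two-sample constant. The price is also bounded for classical distributions, where the two-sample constant $1/4$ is achievable (Appendix A.7). An unbounded price therefore needs both noncommuting states and restricted measurements.

Adaptivity plays different roles in the two problems. It changes $c(\rho)$ by at most a constant factor, whereas one round of feedback reduces the two-sample price from order $d$ to order $\log\log d$. The remaining loss resembles the logarithmic cost of not knowing the difficulty of a fixed-budget bandit problem [15], although the construction is different.

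We have not optimized the constants, and Theorem 3 forces a loss only in very large dimension. Its content is that no dimension-free reduction of two-sample to one-sample testing can preserve state-dependent guarantees. We make no claim about the number of copies at which the exponents take effect.

## A Proofs

We use the following elementary facts.

Let $P,Q$ be distributions on at most $2d^2$ points, and let $\hat Q$ be the empirical distribution of $n$ samples from $Q$. Then
$$\mathbb E\|\hat Q-Q\|_1\le\sqrt{2d^2/n},\qquad \Pr\big[\|\hat Q-P\|_1\le\delta\big]\le(n+1)^{2d^2}e^{-n(H(P,Q)^2-3\sqrt\delta)}.\tag{1}$$
The second bound follows from the method of types [16, Section 11.1], the triangle inequality for $H$, and the bounds $H^2\le D_{KL}$, $H^2\le\|\cdot\|_1$ and $H\le\sqrt2$.

Let $O$ be Hermitian with zero diagonal. Splitting its upper triangle into rows and applying Cauchy–Schwarz gives, for positive weights $w_i$,
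$$\|O\|_1\le2\sum_i\Big(\sum_{j>i}|O_{ij}|^2\Big)^{1/2}\le2\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_{i<j}\frac{|O_{ij}|^2}{w_i}\Big)^{1/2}.\tag{2}$$
Here $i$ need only run over the nonzero rows of the upper triangle.

If $V$ is a Haar-random isometry into an $n$-dimensional space, $v$ is in its domain and $u$ is in that space, then
$$\mathbb E\,(\operatorname{Re}\langle u|V|v\rangle)^2=\|u\|^2\|v\|^2/(2n).\tag{3}$$

Finally, $-\ln(1+v)\le-v+v^2$ for $v\ge-1/2$. Also $S(A+B)\le S(A)+S(B)$, by the trace-norm triangle inequality for the block row $(\sqrt A\ \ \sqrt B)$.

### A.1 A Generic Measurement

**Lemma 2.** *Let $\tau=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ be a state. Let $K_{ij}=K_{ji}\ge0$ be given for distinct $i,j$ in its support, with $\sum_{j\ne i}K_{ij}\lambda_j\le1$ for each $i$. There is a POVM $M$ with at most $2d^2$ outcomes and the following property. If $\omega$ is a state with $H(M(\tau),M(\omega))\le h$, then there is $\tilde\omega\ge0$, with off-diagonal part $O$, such that:*

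*(a) $\tilde\omega_{ii}\le\lambda_i$ and $\sum_i(\sqrt{\lambda_i}-\sqrt{\tilde\omega_{ii}})^2\le2h^2$;*

*(b) $S(\tilde\omega)\le S(\omega)$;*

*(c) $\|\omega-\tau\|_1\le5h+\|O\|_1$;*

*(d) $\sum_{i<j}K_{ij}|O_{ij}|^2\le16h^2$.*

*Proof.* For $i<j$ in the support and $z\in\{\pm1,\pm\mathrm i\}$, take the effect
$$\tfrac18K_{ij}|x\rangle\langle x|,\qquad|x\rangle=\sqrt{\lambda_j}\,|i\rangle+z\sqrt{\lambda_i}\,|j\rangle .$$
These effects sum to a diagonal matrix with entries $\frac12\sum_jK_{ij}\lambda_j\le\frac12$. Complete the POVM with multiples of the projectors $|i\rangle\langle i|$, each of weight at least $\frac12$. These last outcomes give
$$g^2:=\sum_i(\sqrt{\lambda_i}-\sqrt{\omega_{ii}})^2\le2h^2.$$

Let $R$ be diagonal with $R_{ii}=\min\{1,\sqrt{\lambda_i/\omega_{ii}}\}$, taking $R_{ii}=1$ if $\omega_{ii}=0$. Put $\tilde\omega=R\omega R$. Then $\tilde\omega_{ii}=\min\{\lambda_i,\omega_{ii}\}$, which gives (a). Part (b) follows from $S(\tilde\omega)=\|R\sqrt\omega\|_1$.

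By Hölder's inequality, $\|\omega-\tilde\omega\|_1\le2\|(I-R)\sqrt\omega\|_2\le2g$. Moreover,
$$\sum_i(\lambda_i-\tilde\omega_{ii})=\tfrac12\sum_i|\lambda_i-\omega_{ii}|\le g.$$
Since $3g\le5h$, part (c) follows.

For (d), the outcome $(i,j,z)$ has probability $K_{ij}\lambda_i\lambda_j/4$ under $\tau$. Under $\omega$ this probability is multiplied by
$$y_z=\frac12\Big(\frac{\omega_{ii}}{\lambda_i}+\frac{\omega_{jj}}{\lambda_j}\Big)+\operatorname{Re}(zB),\qquad B=\frac{\omega_{ij}}{\sqrt{\lambda_i\lambda_j}}.$$
Define $e\ge0$ by $e^2=(\sqrt{y_z}-1)^2+(\sqrt{y_{-z}}-1)^2$. Then
$$2|\operatorname{Re}(zB)|=|y_z-y_{-z}|\le2\sqrt2\,e+e^2,$$
which is at most $4e$ if $e\le\frac12$. Hence $e^2\ge\frac14\min\{(\operatorname{Re}zB)^2,1\}$.

Adding the cases $z=1$ and $z=\mathrm i$, the pair $(i,j)$ contributes at least $\frac1{16}K_{ij}\min\{|\omega_{ij}|^2,\lambda_i\lambda_j\}$ to $H^2$. This minimum is at least $|O_{ij}|^2$, because $R\le I$ and $|O_{ij}|^2\le\tilde\omega_{ii}\tilde\omega_{jj}$. ∎

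### A.2 A Generic Converse

**Lemma 3.** *Let $\tau$ be a state, let $\nu$ be a finite measure on states, and let $0\le G\le C_0\tau$ for some finite $C_0$. Suppose that every vector $x$ with $\langle x|\tau|x\rangle>0$ satisfies*
$$\int\ln\frac{\langle x|\tau|x\rangle}{\langle x|\omega|x\rangle}\,d\nu(\omega)\le\frac{\langle x|G|x\rangle}{\langle x|\tau|x\rangle}.\tag{4}$$
*Then every one-sample test for the nominal state $\tau$ has $\int E\,d\nu\le\operatorname{Tr}G$. If $\pi$ is a measure on pairs with both marginals equal to $\nu$, then every two-sample test has $\int E\,d\pi\le2\operatorname{Tr}G$.*

*Proof.* We treat the two-sample case, with $n=2m$ copies. The one-sample case is identical with $n=m$.

After refining the POVMs, we may assume that all effects have the form $|x\rangle\langle x|$. Let $\mathbb P$ be the law of the seed and the outcomes $x_1,\dots,x_n$ when every copy is in state $\tau$. Let $\mathcal A$ be the acceptance event, so that $\mathbb P(\mathcal A)\ge1-\alpha$ for large $m$.

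Under $(\rho,\sigma)$, let $\omega_t\in\{\rho,\sigma\}$ be the state measured at step $t$. The transcript determines which of the two it is. A change of measure and Jensen's inequality give
$$-\ln\beta_m(\rho,\sigma)\le-\ln(1-\alpha)+\mathbb E\Big[\sum_{t=1}^n\ln\frac{\langle x_t|\tau|x_t\rangle}{\langle x_t|\omega_t|x_t\rangle}\ \Big|\ \mathcal A\Big].$$

Integrate over $\pi$. The integrals can be exchanged because the negative part of each logarithm is at most $\langle x_t|\omega_t|x_t\rangle/\langle x_t|\tau|x_t\rangle$, whose $\mathbb P$-mean is at most one. By (4),
$$\int-\ln\beta_m\,d\pi\le O(1)+\mathbb E\Big[\sum_tY_t\ \Big|\ \mathcal A\Big],\qquad Y_t=\frac{\langle x_t|G|x_t\rangle}{\langle x_t|\tau|x_t\rangle}\in[0,C_0].$$

Since the effects sum to the identity, $\mathbb E[Y_t\mid\text{past}]\le\operatorname{Tr}G$. The martingale $\sum_t(Y_t-\mathbb E[Y_t\mid\text{past}])$ has second moment at most $nC_0^2$. Its mean conditional on $\mathcal A$ is therefore at most $C_0\sqrt{n/(1-\alpha)}$. Thus
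$$\int-\ln\beta_m\,d\pi\le n\operatorname{Tr}G+O(\sqrt n).$$
Divide by $m$ and apply Fatou's lemma. ∎

### A.3 Proof of Theorem 1

Write $\rho=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$ and $S=S(\rho)$.

*Achievability.* Apply Lemma 2 with $\tau=\rho$ and $K_{ij}=1/(S\sqrt{\lambda_i})$ for $i<j$ in the support. For either order of the indices, $K_{ij}\lambda_j\le\sqrt{\lambda_j}/S$, so the row condition holds.

Let $h=H(M(\rho),M(\sigma))$. Inequality (2) with $w_i=S\sqrt{\lambda_i}$ gives $\|O\|_1\le8Sh$. Hence $\|\rho-\sigma\|_1\le13Sh$.

Measure every copy with $M$, and accept if the empirical distribution is within $m^{-1/8}$ of $M(\rho)$ in $\ell_1$. By (1), the type I error tends to zero and
$$E(\sigma)\ge h^2\ge\|\rho-\sigma\|_1^2/(169S^2).$$

*Converse.* Suppose first that $\rho$ is pure. Let $\omega$ be its equal mixture with an orthogonal state. Then $\|\rho-\omega\|_1=1$, and (4) holds for the point mass at $\omega$ with $G=(\ln2)\rho$. So $c(\rho)\le\ln2$.

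Now let $u=\operatorname{rank}\rho\ge2$ and $k=\lfloor u/2\rfloor$. Let $\rho_1$ be the block of $\rho$ on the first $k$ coordinates, and let $\Pi$ project onto coordinates $k+1,\dots,u$. For a Haar-random isometry $V$ from the first block into the range of $\Pi$, put
$$\Delta=V\sqrt{\rho_1}+\sqrt{\rho_1}V^\dagger,\qquad\omega=\rho+\epsilon\Delta.$$
For small $\epsilon>0$, $\omega$ is a state with $\omega\ge\rho/2$ for every $V$. Also
$$\|\Delta\|_1=2\sum_{i\le k}\sqrt{\lambda_i}\ge2S/3.$$

We have $\mathbb E\Delta=0$, and (3) gives
$$\mathbb E\langle x|\Delta|x\rangle^2\le\frac{2\langle x|\rho|x\rangle\langle x|\Pi|x\rangle}{u-k}.$$
By $-\ln(1+v)\le-v+v^2$, condition (4) holds for the law of $\omega$ with $G=2\epsilon^2\Pi/(u-k)$. Lemma 3 gives $c(\rho)(2\epsilon S/3)^2\le2\epsilon^2$, so $c(\rho)\le9/(2S^2)$. ∎

### A.4 Proof of Lemma 1

Write $\tau=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$. All indices below lie in the support of $\tau$, which contains the support of $\tilde\omega$ by Lemma 2(a).

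Let $T_i=\sum_{j\ge i}\lambda_j$. The **level** of $i$ is the integer $a(i)\ge0$ with $2^{-a(i)-1}<T_i\le2^{-a(i)}$. Define
$$I_i=\{j\ge i:a(j)\le a(i)+1\},\qquad\Sigma_s=\sum_{j:\,a(j)\le s}\sqrt{\lambda_j}\quad(s\in\mathbb R).$$
For every integer $a$ and every index $i$,
$$\sum_{j:\,a(j)\ge a}\lambda_j\le2^{-a},\qquad\sum_{j\in I_i}\lambda_j\ge\frac{T_i}2,\qquad\Sigma_{a(i)+1}\ge\frac{T_i}{2\sqrt{\lambda_i}}.\tag{5}$$
The first bound follows from the definition of the levels. The second follows because levels at least $a(i)+2$ have mass less than $T_i/2$. The third follows from the second and $\sqrt{\lambda_j}\ge\lambda_j/\sqrt{\lambda_i}$ on $I_i$. In particular, $\Sigma_1\ge\frac12$.

**Step 1: the measurement.** For $i<j$ with levels $a=a(i)\le b=a(j)$, set
$$K^{(1)}_{ij}=2^a\,\mathbf 1\{b\le a+1\},\qquad K^{(2)}_{ij}=\frac1{\sqrt{\lambda_i}\ \Sigma_{1+(2a+b)/3}},$$
and extend symmetrically. We check that $K=(K^{(1)}+K^{(2)})/\kappa_d$ satisfies the row condition of Lemma 2.

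For an index of level $a$, all its $K^{(1)}$-partners have level at least $a-1$ and weight at most $2^a$. By (5), its row sum in $K^{(1)}$ is at most $2$.

Also by (5),
$$\sum_{j>i}K^{(2)}_{ij}\lambda_j\le\frac{T_i}{\sqrt{\lambda_i}\,\Sigma_{a(i)+1}}\le2.$$

It remains to bound, for fixed $j$ of level $b$,
$$\sum_{i<j}K^{(2)}_{ij}\lambda_i=\sum_{i<j}\frac{\sqrt{\lambda_i}}{\Sigma_{1+(2a(i)+b)/3}}.$$
Let $B=\lceil\log_2d\rceil$. By Cauchy–Schwarz, the indices with $a(i)\ge B$ have $\sum\sqrt{\lambda_i}\le\sqrt{d2^{-B}}\le1$. They contribute at most $2$.

For the other indices, replace $b$ by $b'=\min\{b,B\}$, which can only increase the sum. Put $v=b'-a(i)\in\{0,\dots,B\}$, so that the denominator is $\Sigma_{1+b'-2v/3}$.

- The indices with $v=0$ contribute at most $1$.
- For each integer $k\ge0$, consider the indices with $(3/2)^k\le v<(3/2)^{k+1}$. Their numerators sum to at most $\Sigma_{b'-(3/2)^k}$, and each denominator is at least this number. They contribute at most $1$.

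At most $1+\log_{3/2}B$ values of $k$ occur. The full row sum of $K^{(1)}+K^{(2)}$ is therefore at most $8+\log_{3/2}B=\kappa_d$.

Let $M$ be the POVM of Lemma 2. Fix $h>0$ and put
$$y=\sqrt{\kappa_d}\,h,\qquad\eta=\sum_i\min\{y\sqrt{\lambda_i},\lambda_i\}\in(0,1].$$
In Steps 2 and 3, $\omega$ is any state with $H(M(\tau),M(\omega))\le h$. Since $\kappa_d\ge8$, Lemma 2 gives
$$\sum_i(\sqrt{\lambda_i}-\sqrt{\tilde\omega_{ii}})^2\le\frac{y^2}4,\qquad\sum_{i<j}\big(K^{(1)}_{ij}+K^{(2)}_{ij}\big)|O_{ij}|^2\le16y^2.\tag{6}$$

**Step 2: $\eta$ is controlled by the effective rank of $\omega$.** We show that
$$\eta\le2540\,y\,S(\omega).\tag{7}$$
This is trivial if $y>1$, so assume $y\le1$.

For $t\ge y^2$, let $T(t)=\sum_{\lambda_j\le t}\lambda_j$. Suppose that $T:=T(t)\ge4y^2$. Let $i$ be the first index with $\lambda_i\le t$, so that $T=T_i$. Let $W$ be the principal submatrix of $\tilde\omega$ on $I_i$, and let $w=\operatorname{Tr}W$. By (5), (6) and the triangle inequality,
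$$\sqrt w\ge\sqrt{T/2}-y/2\ge\big(2^{-1/2}-\tfrac14\big)\sqrt T,$$
so $w\ge T/5$.

Every pair in $I_i$ has $K^{(1)}\ge2^{a(i)}\ge1/(2T)$. Hence (6) gives
$$\sum_{j\ne k}|W_{jk}|^2\le64Ty^2\le320\,tw.$$
The diagonal entries of $W$ are at most $t$, so $\operatorname{Tr}W(W+t)\le322\,tw$. Eigenvalue interlacing and Cauchy–Schwarz now give
$$\operatorname{Tr}\frac{\tilde\omega}{\tilde\omega+t}\ge\operatorname{Tr}\frac W{W+t}\ge\frac{w^2}{\operatorname{Tr}W(W+t)}\ge\frac T{1610\,t}.$$

Including the case $T(t)<4y^2$, we obtain for all $t\ge y^2$
$$\frac{T(t)}t\le1610\operatorname{Tr}\frac{\tilde\omega}{\tilde\omega+t}+\frac{4y^2}t.$$
Integrate against $t^{-1/2}dt$ over $[y^2,\infty)$. The left side becomes
$$\sum_i\frac{2\lambda_i}{\max\{\sqrt{\lambda_i},y\}}=\frac{2\eta}y.$$
Since $\int_0^\infty\frac{x}{x+t}\,t^{-1/2}dt=\pi\sqrt x$, the right side becomes at most $1610\pi S(\tilde\omega)+8y$. Lemma 2(b) and $y\le1\le S(\omega)$ yield (7).

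**Step 3: the trace distance is controlled by $\eta$.** We show that
$$\|\omega-\tau\|_1\le2y+36\eta.\tag{8}$$

Let $N\ge-1$ be the integer with $2^{-N-2}<\eta\le2^{-N-1}$. The indices with $\lambda_i\le y^2$ form a tail of mass at most $\eta$, so their levels are at least $N+1$. Every index of lower level thus contributes $y\sqrt{\lambda_i}$ to $\eta$. Hence
$$\Sigma_s\le\eta/y\qquad\text{for }s<N+1.\tag{9}$$

Split $O=O_1+O_2$, where $O_1$ contains the entries whose levels $a\le b$ satisfy $2a+b<3N$. For these entries $a<N$, and (9) gives $K^{(2)}_{ij}\ge y/(\eta\sqrt{\lambda_i})$. Apply (2) with $w_i=\eta\sqrt{\lambda_i}/y$. By (6) and (9),
$$\|O_1\|_1\le2\cdot\frac\eta y\cdot4y=8\eta.$$

For $O_2$, recall that a block of $\tilde\omega\ge0$ with row projector $\Pi$ and column projector $\Pi'$ has trace norm at most $\sqrt{\operatorname{Tr}(\Pi\tilde\omega)\operatorname{Tr}(\Pi'\tilde\omega)}$. We bound these traces using (5) and Lemma 2(a). The matrix $O_2$ consists of the following pieces.

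- The off-diagonal part of the principal block on levels at least $N$. Its trace norm is at most $2\cdot2^{-N}$.
- For each $0\le a<N$, the block between level $a$ and levels at least $3N-2a$, together with its adjoint. Their trace norm is at most $2\cdot2^{-N}2^{-(N-a)/2}$.

Summing the geometric series gives $\|O_2\|_1\le7\cdot2^{-N}\le28\eta$. Lemma 2(c) and $5h\le2y$ give (8).

**Step 4: conclusion.** Take any $h>0$ that is at least both Hellinger distances in the statement. The number $\eta$ depends only on $\tau$ and $h$. Apply (8) to both states, and (7) to the one with smaller effective rank:
$$\|\rho-\sigma\|_1\le4y+72\eta\le(4+72\cdot2540)\sqrt{\kappa_d}\,h\,\min\{S(\rho),S(\sigma)\}.$$
Letting $h$ decrease to the larger Hellinger distance proves (i).

For (ii), put $A=2540\sqrt{r_0}$ and replace $K^{(2)}$ by
$$K^{(3)}_{ij}=\frac{\mathbf 1\{\Sigma_{a(i)+1}\le A\}}{A\sqrt{\lambda_i}}\qquad(i<j).$$
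By (5), $\sum_{j>i}K^{(3)}_{ij}\lambda_j\le2$. By the indicator, $\sum_{i<j}K^{(3)}_{ij}\lambda_i\le1$ for each $j$. We may therefore replace $\kappa_d$ by $8$.

Step 2 uses only $K^{(1)}$, so it gives $\eta\le Ay$. By (9), every entry of $O_1$ then has $K^{(3)}_{ij}=1/(A\sqrt{\lambda_i})$. Inequality (2) with $w_i=A\sqrt{\lambda_i}$ gives $\|O_1\|_1\le8Ay$. The bound on $O_2$ is unchanged. Hence $\|\rho-\sigma\|_1\le(4+72A)\sqrt8\,h$, which proves (ii). ∎

### A.5 Proof of Theorem 2

Let $\delta_m=m^{-1/8}$, $n=\lceil\sqrt m\rceil$ and $m'=m-n$.

In the first round, use $n$ copies of $\rho$ to run the non-adaptive tomography procedure of [17]. As recalled in [2, Lemma 2], it returns a state $\tau$ with
$$\Pr[\|\tau-\rho\|_1\ge\delta]\le d\,e^{-n\delta^2/(86d^3)}\qquad(0<\delta<1).$$

In the second round, measure $m'$ copies of each state with the POVM $M$ that Lemma 1 assigns to $\tau$. Accept if both empirical distributions are within $\delta_m$ of $M(\tau)$ in $\ell_1$.

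If $\rho=\sigma$, then $\|M(\tau)-M(\rho)\|_1\le\delta_m/2$ with probability tending to one, uniformly in $\rho$. The first bound in (1) then shows that the type I error tends to zero uniformly.

For arbitrary $\rho,\sigma$, condition on $\tau$. The two empirical distributions are then independent. By (1), the acceptance probability is at most
$$(m+1)^{4d^2}\exp\Big(-m'\big[H(M(\tau),M(\rho))^2+H(M(\tau),M(\sigma))^2-6\sqrt{\delta_m}\big]\Big).$$
Lemma 1 bounds the bracket from below uniformly in $\tau$. Both parts follow. ∎

### A.6 Proof of Theorem 3

**Step 1: the null state.** Put
$$Q=2^{4L+4},\qquad d_0=Q^{2^L},\qquad d_l=d_0\,Q^{1-2^{L-l}}\quad(1\le l\le L).$$
Then $d_L=d_0$. For $1\le l<L$, we have $d_{l+1}\ge Qd_l$ and $d_{l+1}^2=Qd_0d_l$. In particular, $\sum_{l=0}^Ld_l\le3d_0\le d$.

Choose mutually orthogonal projectors $\Pi_l$ of ranks $d_l$, and set
$$\tau=\sum_{l=0}^L\tau_l,\qquad\tau_l=\frac{p_l}{d_l}\Pi_l,\qquad p_l=\frac{z\,4^l}{d_l},$$
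where $z$ normalizes the trace. Note that $p_0\le p_l$ for all $l$.

For $l\ge1$, write $\tau_{>l}=\sum_{j>l}\tau_j$ and $q_l=\operatorname{Tr}\tau_{>l}$. For $1\le l<L$ we have $q_l\le2p_{l+1}$, and hence
$$q_l^2\le\frac{64\cdot4^l}Q\,p_0p_l\le4^{-L}p_0p_l\le\frac{p_0p_l}{L^2}.$$
For these $l$, the number $N_l=L^2d_lq_l/p_0$ is an integer at least $2$, because each $d_j$ divides $d_0$. The last display gives
$$N_lq_l\le p_ld_l.\tag{10}$$

**Step 2: the alternatives.** Fix $1\le l\le L$. Let $V$ be a Haar-random isometry from the range of $\Pi_l$ into the range of $\Pi_0$, extended by zero. Independently, let
$$W=\frac1{N_l}\sum_{k=1}^{N_l}|g_k\rangle\langle g_k|,$$
where the $g_k$ are independent circular complex Gaussian vectors with covariance $\tau_{>l}$. For $l=L$, take $W=0$, omit all terms below involving $N_l$, and read $\Gamma=1$ in Step 4.

Define
$$B_\pm=\sqrt{\frac{p_l}{2d_l}}\,\Pi_l\pm\sqrt{\frac{p_0}{Ld_l}}\,V,$$
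$$\Omega_\pm=\Big(1-\frac1L\Big)\tau_0+\sum_{1\le j<l}\tau_j+\frac{\tau_l}2+B_\pm B_\pm^\dagger+W\ \ge\ 0.$$
Expanding,
$$B_\pm B_\pm^\dagger=\frac{\tau_l}2\pm\frac1{d_l}\sqrt{\frac{p_0p_l}{2L}}\,(V+V^\dagger)+\frac{p_0}{Ld_l}VV^\dagger.\tag{11}$$
Since $\mathbb EV=0$ and $\mathbb EVV^\dagger=(d_l/d_0)\Pi_0$, we have $\mathbb E\Omega_\pm=\tau$.

Both matrices have trace $Z=1-q_l+\operatorname{Tr}W$. Let $\pi_l$ be the law of
$$(\rho,\sigma)=(\Omega_+/Z,\ \Omega_-/Z).$$
The two states are conjugate under the unitary $I-2\Pi_0$, so they have the same spectrum. They also have the same law, since $V$ and $-V$ do. We will apply Lemma 3 to
$$\pi=\sum_{l=1}^Lu_l\pi_l,\qquad u_l=\frac{Ld_l}{p_0}.$$

**Step 3: the benchmark is large.** Since $\|V+V^\dagger\|_1=2d_l$, equation (11) gives
$$\|\rho-\sigma\|_1^2=\frac{8p_0p_l}{LZ^2}.$$

By Markov's inequality, $\operatorname{Tr}W\le2q_l$ with probability at least $\frac12$. On this event $Z\le2$, and (10) gives
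$$S(W)\le\sqrt{N_l\operatorname{Tr}W}\le\sqrt{2p_ld_l}.$$
We also have
$$\sum_{j=0}^lS(\tau_j)=\sqrt z\sum_{j=0}^l2^j\le2\sqrt{p_ld_l},\qquad S(B_\pm B_\pm^\dagger)=\sqrt{d_l\Big(\frac{p_l}2+\frac{p_0}L\Big)}\le\sqrt{p_ld_l}.$$
Subadditivity of $S$ gives $r(\rho)\le(3+\sqrt2)^2p_ld_l/Z\le20p_ld_l/Z$. On the same event, therefore,
$$\frac{\|\rho-\sigma\|_1^2}{r(\rho)}\ge\frac{p_0}{5Ld_l}=\frac1{5u_l}.$$
Summing over $l$,
$$\int\frac{\|\rho-\sigma\|_1^2}{r(\rho)}\,d\pi\ge\frac L{10}.\tag{12}$$

**Step 4: the total information is bounded.** Fix $x$ with $t=\langle x|\tau|x\rangle>0$. Put $t_j=\langle x|\tau_j|x\rangle$ and $t_{>l}=\langle x|\tau_{>l}|x\rangle$. Under $\pi_l$,
$$Y:=\frac{\langle x|\Omega_+|x\rangle}t=1+\frac{\delta+t_{>l}(\Gamma-1)}t.$$
Here $\Gamma$ is the mean of $N_l$ independent standard exponential variables and is independent of $V$, while
$$\delta=\frac2{d_l}\sqrt{\frac{p_0p_l}{2L}}\operatorname{Re}\langle x|V|x\rangle+\frac1L\Big(\frac{p_0}{d_l}\|V^\dagger x\|^2-t_0\Big).$$

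The two terms of $\delta$ have mean zero. They are uncorrelated, by the symmetry $V\mapsto-V$. For a unit vector $v$ in the range of $\Pi_0$, the variable $\|V^\dagger v\|^2$ has the $\mathrm{Beta}(d_l,d_0-d_l)$ law (it is constant if $l=L$). Its variance is at most $d_l/d_0^2$. Together with (3), this gives
$$\mathbb E\delta^2\le\frac{t_0}{Ld_l}\Big(t_l+\frac{t_0}L\Big).\tag{13}$$

Since $L\ge2$, we have $\Omega_+\ge\frac12(\tau-\tau_{>l})+W$. Thus $Y\ge\min\{\frac12,\Gamma\}$, and so $1/Y\le2+1/\Gamma$. From $\operatorname{Var}\Gamma=1/N_l$ and $\mathbb E\Gamma^{-1}=N_l/(N_l-1)$, we get
$$\mathbb E[2+\Gamma^{-1}]\le4,\qquad\mathbb E[(\Gamma-1)^2(2+\Gamma^{-1})]=\frac2{N_l}+\frac1{N_l-1}\le\frac4{N_l}.$$

Now use $-\ln Y\le Y^{-1}-1=(Y-1)^2/Y-(Y-1)$, together with $\mathbb EY=1$ and $\mathbb E\ln Z\le\ln\mathbb EZ=0$:
$$\mathbb E\ln\frac t{\langle x|\rho|x\rangle}\le\mathbb E[-\ln Y]\le\mathbb E\big[(Y-1)^2(2+\Gamma^{-1})\big]\le\frac4{t^2}\Big(\mathbb E\delta^2+\frac{t_{>l}^2}{N_l}\Big).$$
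The cross term vanishes because $\delta$ is centered and independent of $\Gamma$.

Multiply by $u_l$ and sum over $l$. By (13), the $L$ families share one budget:
$$\sum_{l=1}^Lu_l\,\mathbb E_{\pi_l}\delta^2\le\frac{t_0}{p_0}\sum_{l=1}^L\Big(t_l+\frac{t_0}L\Big)=\frac{t_0\,t}{p_0}.$$
Also $u_l/N_l=1/(Lq_l)$ and $t_{>l}\le t$. Hence (4) holds for the common marginal of $\pi$, with
$$G=\frac{4\tau_0}{p_0}+\frac4L\sum_{l=1}^{L-1}\frac{\tau_{>l}}{q_l},\qquad\operatorname{Tr}G\le8.$$

This $G$ is bounded by a multiple of $\tau$, so Lemma 3 gives $\int E\,d\pi\le16$. Comparing with (12), one of the constructed pairs satisfies
$$E(\rho,\sigma)\le\frac{160}L\cdot\frac{\|\rho-\sigma\|_1^2}{r(\rho)}.\qquad∎$$

### A.7 Proof of Theorem 4

*Achievability.* Finite complex projective 4-designs exist in every dimension. The associated POVM satisfies [12, 13]
$$\|M(\rho)-M(\sigma)\|_1\ge\tfrac13\|\rho-\sigma\|_2\ge\frac{\|\rho-\sigma\|_1}{3\sqrt d}.$$
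Measure all copies with $M$, and accept if the two empirical distributions are within $m^{-1/8}$ in $\ell_1$. The type I error tends to zero. By the method of types and Pinsker's inequality, the exponent is at least
$$\min_P\tfrac12\big(\|P-M(\rho)\|_1^2+\|P-M(\sigma)\|_1^2\big)\ge\tfrac14\|M(\rho)-M(\sigma)\|_1^2\ge\frac{\|\rho-\sigma\|_1^2}{36d}.$$

*Converse.* Let $\Pi$ be a Haar-random projector of rank two. Independently, let $X$ be a Haar-random conjugate of a diagonal matrix with $\lfloor d/2\rfloor$ entries $+1$, as many entries $-1$, and a zero if $d$ is odd. Put
$$\rho=\Big(1-\frac1d\Big)\frac\Pi2+\frac I{d^2},\qquad\sigma=\rho+\frac X{2d^2}.$$
Then $\rho/2\le\sigma\le3\rho/2$ and $\|\rho-\sigma\|_1\ge1/(3d)$. Since $S(\rho)\le\sqrt2+1$, both effective ranks are at most $9$.

For a unit vector $x$,
$$\mathbb E\langle x|X|x\rangle^2\le\frac1{d+1},\qquad\mathbb E\frac1{\langle x|\Pi|x\rangle}=d-1.$$
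Using $\rho\ge\Pi/4$ and independence,
$$\mathbb E\frac{\langle x|\sigma-\rho|x\rangle^2}{\langle x|\rho|x\rangle}\le d^{-4}.$$
Refine any fixed POVM $M$ into rank-one effects, whose traces sum to $d$. The inequality $-\ln(1+v)\le-v+v^2$ then gives
$$\mathbb E\,D_{KL}(M(\rho)\|M(\sigma))\le d^{-3}.$$

Compare the null $(\rho,\rho)$ with the alternative $(\rho,\sigma)$. Let $M_1,\dots,M_m$ be the POVMs applied to the second sequence. For each pair and all large $m$, data processing gives
$$-(1-\alpha)\ln\beta_m(\rho,\sigma)\le\ln2+\mathbb E_{\rm seed}\sum_{t=1}^mD_{KL}(M_t(\rho)\|M_t(\sigma)).$$
Because the test is non-adaptive, the law of the $M_t$ does not depend on $(\Pi,X)$. Fatou's lemma yields
$$\mathbb E\,E(\rho,\sigma)\le\frac1{(1-\alpha)d^3}.$$
Some pair has exponent at most this value, and $d^{-3}\le9\|\rho-\sigma\|_1^2/d$. ∎
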